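# Optimal Horizon Dependence of Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the worst-case regret of linear ensemble sampling depends on the horizon $T$. For $K$ arms in dimension $d$, Lee and Oh (2024) proved a regret bound of $\mathcal O((d\log T)^{3/2}\sqrt T)$ with $\mathcal O(K\log T)$ models. We show that the same algorithm, with a retuned perturbation variance, has regret $\mathcal O((d\log K)^{3/2}\sqrt T)$ with $\mathcal O(d\log K+\log T)$ models. No logarithm of $T$ remains in the regret. The ensemble can be reduced further to $\mathcal O(d\log K+\log\log T)$ models at a quantified cost. For a bounded number of arms and $m\ge C\log\log T$ models, the optimally tuned regret is
$$\Theta\Bigg(\sqrt{T\Big(1+\frac{\log\log T}{\log(m/\log\log T)}\Big)}\Bigg),$$
whereas $m\le c\log\log T$ forces regret $\Omega(T^{3/4})$. The upper bounds extend to every compact arm set with $K$ replaced by $d\log T$, and to Linear Perturbed-History Exploration (LinPHE).

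## 1 Introduction

Ensemble sampling [12] explores by training several models on differently perturbed rewards and following a random one in each round. Each perturbation is drawn once and kept. This makes the method incremental, but it also couples the models through the data they collect. For linear bandits, Lee and Oh [11] obtained regret $\mathcal O((d\log T)^{3/2}\sqrt T)$ from $\mathcal O(K\log T)$ models, and Janz, Akhavan and Szepesvári [8] obtained the same regret from $\mathcal O(d\log T)$ models. Hwang and Oh [7] reduced the ensemble to $\mathcal O(d\log d+d\log\log T)$ by repeatedly redrawing the perturbations. All these regret bounds carry powers of $\log T$, and they do not identify what a larger ensemble buys.

In this work, we settle the dependence on the horizon for finite arm sets, without redrawing any perturbation. Our contributions are as follows.

- We replace $\log T$ in the regret bound by $\log\min\{K,d\log T\}$ (Theorem 1). For finite arm sets the regret is of order $\sqrt T$. The theorem also covers ensembles as small as $\mathcal O(d\log\min\{K,d\log T\}+\log\log T)$.
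- We prove that the resulting trade-off between ensemble size and regret is tight for a bounded number of arms, and that order $\log\log T$ models are necessary (Theorem 2).
- We give a general regret analysis (Theorem 3) whose concentration and optimism conditions are indexed by the confidence width of an arm. It requires no union bound over rounds.
- We derive the corresponding bound for LinPHE, which with Gaussian perturbations is linear Thompson sampling (Corollary 1).

### 1.1 Related Work

Frequentist analyses of Thompson sampling [2, 3] and LinPHE [10] combine a constant probability of optimism with the elliptical potential lemma [1]. In the resulting $(d\log T)^{3/2}\sqrt T$ bound for general arm sets, the confidence radius, the size of the perturbation and the potential each contribute $\sqrt{d\log T}$. Gopalan [6] attains expected regret $\mathcal O(d\sqrt T)$ with different randomized algorithms, which draw fresh perturbations and freeze their reward estimate over long stages. Our subject is ensemble sampling itself, in which every reward immediately affects every model.

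For ensemble sampling, Qin et al. [13] bounded the Bayesian regret using ensembles that grow linearly with $T$. Janz, Litvak and Szepesvári [9] gave the first frequentist guarantee for small ensembles, using symmetrization. The analysis in [8] controls the fraction of models exceeding a threshold through a Brownian embedding, and our Lemma 3 is a discrete-time variant of that idea. That paper also shows that $m\le d/2$ can cause linear regret on the unit ball.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The letters $C,c,c'$ denote positive universal constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The standard Gaussian upper tail is $\bar\Phi$. For $z\ge0$,
$$(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\bar\Phi(z)\le\tfrac12e^{-z^2/2}.$$

### 2.2 Problem Setting

An arm set $\mathcal X\subset\mathbb R^d$ of cardinality $K\in[2,\infty]$ and a horizon $T\ge16$ are fixed. In round $t$ the agent picks $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$, where $\theta^*$ is unknown. With $x^*$ an optimal arm, the regret is
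$$R(T)=\sum_{t=1}^T(x^*-X_t)^\top\theta^*.$$
We assume that $\mathcal X$ spans $\mathbb R^d$, since otherwise one can work in its span. In particular, $d\le K$.

Let $\mathcal F_t$ be the completed $\sigma$-algebra generated by everything drawn up to the end of round $t$. Let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$ and the agent's choices in round $t$, up to and including $X_t$. Ties are broken measurably, and conditional probabilities are regular versions.

## 3 Ensemble Sampling for Linear Bandits

We study Algorithm 1 of [11] with Gaussian perturbations and uniform model selection, as in their main theorem. The perturbation scale $\beta$ is a parameter.

> **Algorithm 1** (Linear ensemble sampling). Input: $\lambda\ge1$, $m\in\mathbb N$, $\beta>0$.
>
> Draw $W^j\sim\mathcal N(0,\lambda\beta^2I_d)$ and set $\theta_0^j=W^j/\lambda$ for $j\in[m]$. Set $V_0=\lambda I_d$. For $t=1,\dots,T$:
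> 1. Draw $j_t$ uniformly from $[m]$ and set $\theta_t=\theta_{t-1}^{j_t}$.
> 2. Play $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_t$, observe $Y_t$, and set $V_t=V_{t-1}+X_tX_t^\top$.
> 3. For each $j$, draw $Z_t^j\sim\mathcal N(0,\beta^2)$ and set $\theta_t^j=V_t^{-1}\big(W^j+\sum_{s\le t}X_s(Y_s+Z_s^j)\big)$.

Each draw is independent of everything that precedes it.

## 4 Regret Bound of Linear Ensemble Sampling

Our assumptions are those of [11].

**Assumption 1 (Arm set and parameter).** The set $\mathcal X$ is a closed subset of the Euclidean unit ball, and $\|\theta^*\|_2\le S$.

**Assumption 2 (Noise).** For all $t$ and $s\in\mathbb R$, $\mathbb E[e^{s\eta_t}\mid\mathcal F_t^-]\le e^{\sigma^2s^2/2}$.

For $\delta\in(0,1/2]$, define
$$N=\min\{K,\,2d\log(1+T)\},\qquad H=d\log N+\log\frac1\delta,\qquad L=H+\log\log T.$$
Since $N\ge\max\{d,2\}$ and $d\log(H/d)\le H$, we have
$$H\ge1,\qquad d\lesssim H,\qquad d\log(NH)\le3H.\tag{1}$$

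**Theorem 1 (Regret bound of linear ensemble sampling).** *There is a universal constant $C$ with the following property. Under Assumptions 1 and 2, run Algorithm 1 with*
$$m\ge CL,\qquad \beta\ge C\Bigg(\sigma\sqrt{H+\frac{\log\log T}{\log(m/L)}}+\sqrt\lambda S\Bigg).$$
*Then, with probability at least $1-\delta$,*
$$R(T)\le C\beta H\sqrt T.\tag{2}$$
*If in addition $K<\infty$ and $m\ge(K/\delta)^C$, then, with probability at least $1-\delta$,*
$$R(T)\le C\beta\sqrt{HT\log(K/\delta)}.\tag{3}$$

**Discussion of Theorem 1.** Treat $\sigma,S,\lambda,\delta$ as constants and take the smallest admissible $\beta$. If $m\ge C(H+\log T)$, then $\log\log T/\log(m/L)\lesssim H$. Indeed, either $\log\log T\le H$ or $m/L\ge\sqrt{\log T}$. Hence
$$R(T)=\mathcal O\big((d\log N)^{3/2}\sqrt T\big).$$
This is the bound of [8, 11] with $T$ replaced by $N$ inside the logarithm. For finite arm sets, $N\le K$. For arbitrary arm sets, $\log N\lesssim\log d+\log\log T$.

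The smallest admissible ensemble has $\mathcal O(d\log N+\log\log T)$ models. For $T\ge d$, neither its size nor its regret bound exceeds those of [8, 11] by more than a constant factor. On a fixed arm set, it also achieves the ensemble size of [7] without redrawing perturbations.

The algorithm of [7] retains two advantages. It allows changing arm sets, and for finite $K$ it attains a linear dependence on $d$ with a small ensemble, whereas (3) uses polynomially many models in $K$.

**Table 1.** Frequentist guarantees for linear ensemble sampling, up to constants. The notation $\tilde{\mathcal O}$ hides logarithmic factors, including powers of $\log T$.

| Paper | Regret bound | Ensemble size | Note |
|---|---|---|---|
| Janz et al. [9] | $(d\log T)^{5/2}\sqrt T$ | $d\log T$ | symmetrized |
| Lee and Oh [11] | $(d\log T)^{3/2}\sqrt T$ | $K\log T$ | $K<\infty$ |
| Janz et al. [8] | $(d\log T)^{3/2}\sqrt T$ | $d\log T$ | |
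| Hwang and Oh [7] | $\tilde{\mathcal O}(d\sqrt{T\min\{d,\log K\}})$ | $d\log(d\log T)$ | redraws perturbations |
| **This work** | $d\log N\sqrt{T(d\log N+\log\log T)}$ | $d\log N+\log\log T$ | |
| **This work** | $(d\log N)^{3/2}\sqrt T$ | $d\log N+\log T$ | |
| **This work** | $d\log N\sqrt{T\log K}$ | $K^{\mathcal O(1)}+\log T$ | $K<\infty$ |

Both explicit occurrences of $\log\log T$ in Theorem 1 are necessary.

**Theorem 2 (Matching lower bound).** *There are universal constants $c,T_0$ with the following property. Let $T\ge T_0$ and $\ell=\log\log T$. Run Algorithm 1 with any $m\ge1$, $\beta>0$ and $\lambda\in[1,T^{1/4}]$. Consider instances with $d=1$, $K=2$, $|\theta^*|\le1$ and independent standard Gaussian noise.*

*(a) If $m\le c\ell$ or $\beta^2\log(e+m/\ell)\le c\ell$, then on some instance $R(T)\ge T^{3/4}/2$ with probability at least $1/2$.*

*(b) In all cases, on some instance, with probability at least $0.08$,*
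$$R(T)\ge c\sqrt{T\Big(1+\frac{\ell}{\log(e+m/\ell)}\Big)}.$$

**Discussion of Theorem 2.** Fix $K$, $\lambda$ and $\delta<0.08$, let $\sigma=S=1$, and consider all instances with at most $K$ arms. For large $T$ we have $\ell\le L\le2\ell$. Theorems 1 and 2 therefore match for every $m\ge C\ell$, which gives the rate displayed in the abstract. A larger ensemble reaches further into the Gaussian tail, so it can offset unlucky rewards with a smaller variance. The proof is in Appendix E.

## 5 Analysis

### 5.1 General Regret Analysis for Linear Bandits

Consider any agent that plays $X_t\in\arg\max_xx^\top\theta_t$ for some random $\theta_t$. Fix $\lambda\ge1$ and $\beta\ge2S$, let $V_t$ be as above, and set
$$w_t=\frac{\theta_t-\theta^*}{\beta},\qquad g(x)=\frac{(x^*-x)^\top\theta^*}{\beta}\in[0,1].$$
The *width* $\omega_t(x)=\|x\|_{V_t^{-1}}$ is at most one and is nonincreasing in $t$. For $i\in\mathbb Z$, let
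$$\varepsilon_i=2^i/\sqrt T,\qquad I=\lceil\log_2\sqrt T\rceil,\qquad\bar\omega_t(x)=\max\{\omega_t(x),\varepsilon_0\}.$$
A nonzero arm has *scale $i$ at time $t$* if $\varepsilon_{i-1}<\omega_t(x)\le\varepsilon_i$. All scales are at most $I$. For $h\in\{0,\dots,I\}$, define the deterministic norm
$$\|u\|_{(h)}=\max\Big\{\sqrt\lambda\|u\|_2,\ \sup_{x\in\mathcal X}\frac{|x^\top u|}{g(x)+\varepsilon_h}\Big\}.$$

**Theorem 3 (General regret bound).** *Fix $a\ge1$, $p\in(0,1]$ and a nondecreasing sequence $(\gamma_i)_{i\ge0}$ with $1\le\gamma_i\le a\sqrt{H+i}$. Let*
$$\Theta_{t,i}=\big\{w:\ |x^\top w|\le\gamma_i\bar\omega_{t-1}(x)\text{ for all }x\in\mathcal X\text{ with }\omega_{t-1}(x)\le\varepsilon_i\big\}.$$
*Say that the conditions hold up to time $n$ if both of the following are true.*

1. *(Concentration) For every $i\ge0$, at most $\varepsilon_i^{-2}=T4^{-i}$ rounds $t\le n$ have $w_t\notin\Theta_{t,i}$.*
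2. *(Optimism) For every $t\le n$ and every arm $x$ of scale $i\ge1$ at time $t-1$,*
$$\mathbb P\big(x^\top w_t\ge\omega_{t-1}(x)\mid\mathcal F_{t-1}\big)\ge p(1+i)^{-1/H}.$$

*There are a constant $C_{a,p}$ and an event of probability at least $1-2\delta$ on which the following statements hold.*

*(a) If the conditions hold up to time $T$, then $R(T)\le C_{a,p}\,\beta\gamma_k\sqrt{HT}$, where $k=\lceil2\log_2(NH)\rceil$.*

*(b) Suppose $N=2d\log(1+T)$. For each $n\in[T]$ up to which the conditions hold, there is $h\in\{0,\dots,I\}$ such that, with $Q=C_{a,p}(NH)^3$,*
$$Q^{-1}\|u\|_{(h)}\le\|u\|_{V_n}\le Q\|u\|_{(h)}\quad\text{for all }u\in\mathbb R^d.\tag{4}$$

**Discussion of Theorem 3.** The theorem refines Theorem 2 of [11]. Rounds involving large widths are rare, so the conditions may weaken as the scale grows, and only $\gamma_k\lesssim a\sqrt H$ enters the bound. Calibrating confidence relative to the final accuracy $T^{-1/2}$ is in the spirit of MOSS [4]. The proof, in Appendix A, also uses the comparison with a worst-case parameter from [2, 11].

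Part (b) confines the random Gram matrix to a neighborhood of one of a few deterministic norms. This is how we handle large and infinite arm sets.

### 5.2 Proof of Regret Bound in Theorem 1

Define
$$E_t=\sum_{s\le t}X_s\eta_s,\qquad \xi_t^j=\frac1\beta\Big(W^j+\sum_{s\le t}X_sZ_s^j\Big),\qquad u_t(x)=\frac{V_t^{-1}x}{\omega_t(x)}\quad(x\ne0).$$
Then $\|u_t(x)\|_{V_t}=1$, and the error of model $j$ decomposes as
$$x^\top(\theta_t^j-\theta^*)=\omega_t(x)\Big(u_t(x)^\top(E_t-\lambda\theta^*)+\beta\,u_t(x)^\top\xi_t^j\Big).\tag{5}$$
The direction $u_t(x)$ depends on the noise and on all the models, so we approximate it by deterministic directions.

If $N=K$, call every time *regular*. Otherwise, call time $n$ regular if (4) holds with $Q=(NH)^4$ for some $h$. Time $0$ is regular because $\|\cdot\|_{(I)}=\|\cdot\|_{V_0}$.

**Lemma 1 (Deterministic nets).** *For all $i\in\mathbb Z$ and $r\in\mathbb N$ there is a deterministic set $U_{i,r}\subset\mathbb R^d$ with $\log|U_{i,r}|\lesssim H+dr$ and the following property. If $t$ is regular and the arm $x$ has scale $i$ at time $t$, then some $u_t^r(x)\in U_{i,r}$ satisfies $\|u_t(x)-u_t^r(x)\|_{V_t}\le2^{-r}$.*

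Set $U_{i,0}=\{0\}$ and $u_t^0(x)=0$. Call an adapted process $M_t\in\mathbb R^d$ *$s$-controlled* if, for each fixed $v$, the process $\exp(v^\top M_t-s^2\|v\|_{V_t}^2/2)$ is a supermartingale with mean at most one. The process $E_t$ is $\sigma$-controlled. A sum of $b$ distinct processes $\xi^j$, with fixed signs, is $\sqrt b$-controlled.

**Lemma 2 (Concentration by scale).** *Let $M_t$ be $s$-controlled and let $z\ge0$. With probability at least $1-e^{-z}$, for all regular $t$, all $i\in\mathbb Z$, all arms $x$ of scale $i$ at time $t$, and all $r\ge0$,*
$$\big|(u_t(x)-u_t^r(x))^\top M_t\big|\le Cs\,2^{-r/2}\sqrt{H+z+\log(1+|i|)}.$$

**Lemma 3 (Exceedances in a fixed direction).** *Fix $v\in\mathbb R^d$, $s\ge0$ and $0<\epsilon\le1/(8\log 2m)$, and let $q=\bar\Phi(s+1)$. With probability at least $1-2e^{-mq/8}$, at every time $t\le T$ with $|\|v\|_{V_t}-1|\le\epsilon$, at least $mq/2$ models satisfy $v^\top\xi_t^j\ge s$.*

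These lemmas are proved in Appendices B–D.

**Proof of Theorem 1.** Replacing $\delta$ by a small constant multiple changes $H$ and $L$ by constant factors. It also changes $\log(m/L)$ by a constant factor when $C$ is large. We may therefore allow failure probability $\mathcal O(\delta)$ and assume that $H$ exceeds a universal constant. Put
$$\mu=m/L,\qquad\tilde H=H+\frac{\log\log T}{\log\mu},\qquad\nu_i=\sqrt{\frac{\log(1+|i|)}{4\tilde H}}.$$

*Reward noise.* Apply Lemma 2 to $E_t$ with $r=0$ and $z=H$, and note that $|\lambda u_t(x)^\top\theta^*|\le\sqrt\lambda S$. By the choice of $\beta$, with probability at least $1-\delta$,
$$|u_t(x)^\top(E_t-\lambda\theta^*)|\le\beta(1+\nu_i)\tag{6}$$
for all regular $t$, all $i$, and all arms $x$ of scale $i$.

*Concentration.* Fix $i\ge0$. An arm of scale $i'\le i$ satisfies
$$\omega_t(x)\sqrt{\log(1+|i'|)}\lesssim\sqrt{1+i}\;\bar\omega_t(x).\tag{7}$$
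This is clear for $i'\ge0$, and follows from $\omega_t(x)\le2^{i'}\varepsilon_0$ for $i'<0$. By Lemma 2 with $z=H+3i$, each fixed model $j$ therefore satisfies
$$|x^\top V_t^{-1}\xi_t^j|\le C\sqrt{H+i}\;\bar\omega_t(x)\quad\text{for all arms with }\omega_t(x)\le\varepsilon_i\tag{8}$$
at all regular times, except with probability $\delta8^{-i}$.

Count the rounds $t$ for which $t-1$ is regular and model $j_t$ violates (8) at time $t-1$. Since $j_t$ is independent of $\mathcal F_{t-1}$, this count has mean at most $T\delta8^{-i}$. By Markov's inequality, with probability at least $1-2\delta$ it is at most $T4^{-i}$ for every $i\ge0$. Together with (5)–(7), this gives the concentration condition as long as all preceding times are regular. Here $\gamma_i=a\sqrt{H+i}$ for a universal $a$.

*Optimism.* Let $r=\lceil2\log_2m\rceil$, and apply Lemma 2 to every $\xi^j$ with $z=H+\log m$. We have $\log(1+I)\le2\log\log T$ and $m\ge CL$. Hence, with probability at least $1-\delta$,
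$$|(u_t(x)-u_t^r(x))^\top\xi_t^j|\le Cm^{-1}\sqrt{2L+\log m}\le1\tag{9}$$
for all models, all regular times and all arms with scale in $[I]$.

For each $i\in[I]$ and $v\in U_{i,r}$, apply Lemma 3 with $\epsilon=2^{-r}$ and $s=3+\nu_i$. The corresponding tail probability satisfies
$$q_i=\bar\Phi(4+\nu_i)\ge ce^{-\nu_i^2}\ge c\max\big\{(1+i)^{-1/H},\ \mu^{-1/2}\big\}.$$
Also $dr\lesssim d\log L+d\log\mu\lesssim L\log\mu$, because $d\log L\le d\log d+L\le2L$. The total failure probability is thus at most
$$2I\exp\big(CL\log\mu-cL\sqrt\mu\big),$$
which is at most $\delta$ once $\mu$ exceeds a universal constant.

Now let $t$ be regular and let $x$ have scale $i\ge1$. The vector $v=u_t^r(x)$ satisfies $|\|v\|_{V_t}-1|\le2^{-r}$. By Lemma 3 and (9), at least a fraction $q_i/2$ of the models have $u_t(x)^\top\xi_t^j\ge2+\nu_i$. By (5) and (6), these models satisfy $x^\top(\theta_t^j-\theta^*)\ge\beta\omega_t(x)$. This is the optimism condition in round $t+1$, with a universal $p$.

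*Induction.* Work on the intersection of the events above and the event of Theorem 3. If times $0,\dots,n-1$ are regular, then the conditions hold up to time $n$. If $N=K$, time $n$ is regular by definition. Otherwise it is regular by Theorem 3(b), since we may assume $H\ge C_{a,p}$. Thus the conditions hold up to time $T$. As $k\lesssim H$ by (1), Theorem 3(a) gives (2).

*Proof of (3).* Let $D=K4^k/\delta$. Since $d\le N\le K$, we have $\log D\lesssim\log(K/\delta)$, and the additional assumption implies $m\ge DH$. Put $b=\lceil m/D\rceil\ge H$. There are at most $(2eD)^b$ signed sums of $b$ distinct processes $\xi^j$. Apply Lemma 2 to each of them with $z=H+b\log(2eD)$, and use (7). With probability at least $1-\delta$,
$$\sum_{j\in J}|x^\top V_t^{-1}\xi_t^j|\le Cb\sqrt{\log D}\;\bar\omega_t(x)$$
for all regular $t$, all arms with $\omega_t(x)\le\varepsilon_k$ and all $J\subset[m]$ of size $b$.

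For each such arm, at most $b-1\le m/D$ models then exceed $C\sqrt{\log D}\,\bar\omega_t(x)$. The fraction of models doing so for some such arm is at most $K/D=\delta4^{-k}$. This fraction is known before the next model is drawn. By Markov's inequality, except with probability $\delta$, one of these models is selected in at most $T4^{-k}$ of the rounds where the fraction is that small.

For scales $i\le k$ we also have $(1+\nu_i)\omega_t(x)\lesssim\bar\omega_t(x)$. The concentration condition therefore remains true with $\gamma_i=C\sqrt{\log D}$ for all $i\le k$. If this value exceeds $a\sqrt H$, then (2) already implies (3). Otherwise, Theorem 3(a) applies to the new sequence and gives (3). ∎

## 6 Ensemble Sampling and Perturbed-History Exploration

LinPHE [10] redraws all perturbations in every round. Lee and Oh [11] observed that this amounts to using $T$ models once each. With the Gaussian distributions of Algorithm 1, LinPHE draws
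$$\theta_t\mid\mathcal F_{t-1}\sim\mathcal N\big(\hat\theta_{t-1},\beta^2V_{t-1}^{-1}\big),\qquad\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,$$
so it is also linear Thompson sampling with scale $\beta$.

**Corollary 1 (Regret bound of LinPHE).** *Under Assumptions 1 and 2, let $\lambda\ge1$ and $\beta\ge C(\sigma\sqrt H+\sqrt\lambda S)$. With probability at least $1-\delta$, LinPHE satisfies*
$$R(T)\le C\beta\sqrt{HT\min\{H,\log(K/\delta)\}}.$$

**Discussion of Corollary 1.** For finite $K$, a single choice of $\beta$ serves all horizons and gives regret $\mathcal O(d(\log K)^{3/2}\sqrt T)$ at each of them. For arbitrary compact arm sets the regret is $\mathcal O((d\log(d\log T))^{3/2}\sqrt T)$, compared with $\mathcal O((d\log T)^{3/2}\sqrt T)$ in [11]. The proof is in Appendix F.

## 7 Conclusion

On a finite arm set, linear ensemble sampling attains regret of order $\sqrt T$ with logarithmically many models. It remains within a factor $\sqrt{\log\log T}$ of that rate down to $\Theta(\log\log T)$ models, and this trade-off is tight. Our lower bounds concern $T$ and $m$ only. It remains open whether the term $d\log N$ in the ensemble size can be reduced to $d$, and whether $\log N$ can be made independent of $T$ for infinite arm sets.

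# Appendix

## A Proof of Theorem 3

We use two standard facts.

**Lemma 4 (Elliptical potential; Lemmas 10 and 11 of [1] after a change of basis).** *Let $A_0\succ0$ and $A_t=A_0+\sum_{s\le t}x_sx_s^\top$, where $\|x_s\|_{A_0^{-1}}\le\min\{1,\rho\}$ for all $s$. Then $\sum_{t\le n}\|x_t\|^2_{A_{t-1}^{-1}}\le2d\log(1+n\rho^2/d)$.*

**Lemma 5.** *If $\zeta_t\in[0,1]$ is adapted, then with probability at least $1-\delta'$, for all $n$,*
$$\sum_{t\le n}\mathbb E[\zeta_t\mid\mathcal F_{t-1}]\le2\sum_{t\le n}\zeta_t+2\log(1/\delta').$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(\frac12\mathbb E[\zeta_t\mid\mathcal F_{t-1}]-\zeta_t)$ is a supermartingale. Apply Ville's inequality. ∎

For every $\epsilon>0$ we have
$$\#\{t\le T:\omega_{t-1}(X_t)>\epsilon\}\le N/\epsilon^2.\tag{10}$$
For $N=2d\log(1+T)$ this follows from Lemma 4. For $N=K$, note that after $s$ pulls of $x$ we have $V_t\succeq(s+1)xx^\top$, so $\omega_t(x)^2\le1/(s+1)$.

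**Proof of Theorem 3.** In this proof, constants may depend on $a$ and $p$. Define $F(w)=\max_{x\in\mathcal X}(x^\top w-g(x))$. Then
$$F(0)=0,\qquad F(w)\ge x^{*\top}w,\qquad F(w_t)=X_t^\top w_t-g(X_t).$$
The event in the theorem is the one on which the applications of Lemma 5 in Steps 1 and 3 all succeed. Suppose that the conditions hold up to time $n$.

*Step 1: the widths of all arms shrink.* Fix $i\in[I]$ and let $\zeta_t=\mathbf 1\{X_t^\top w_t>\varepsilon_{i-2}\}$. Let $l$ be the largest integer with $\gamma_i\varepsilon_l\le\varepsilon_{i-2}$. Then $l<i$ and $\varepsilon_l>\varepsilon_i/(8\gamma_i)$.

If $l\ge0$, then $\zeta_t=0$ whenever $w_t\in\Theta_{t,l}$ and $\omega_{t-1}(X_t)\le\varepsilon_l$. If $l<0$, then $T\le\varepsilon_l^{-2}$. In both cases, concentration and (10) give
$$\sum_{t\le n}\zeta_t\le(N+1)\varepsilon_l^{-2}\lesssim N(H+i)/\varepsilon_i^2.$$

Suppose that at time $t-1$ some arm $x$ of scale $i$ has $\omega_{t-1}(x)>2g(x)$. By optimism, with conditional probability at least $p/(1+i)$,
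$$X_t^\top w_t\ge F(w_t)\ge\omega_{t-1}(x)-g(x)>\varepsilon_{i-2}.$$
Apply Lemma 5 with $\delta'=\delta2^{-i}$, and use $\varepsilon_i\le2$. The number of such rounds $t\le n$ is $\lesssim NH(1+i)^2/\varepsilon_i^2$.

Now fix any $i\ge0$ and sum this bound over the scales greater than $i$. For a constant $C_1\ge2$, at most
$$n_i:=C_1NH(1+i)^2/\varepsilon_i^2$$
rounds $t\le n$ have an arm with $\omega_{t-1}(x)>\max\{2g(x),\varepsilon_i\}$. Widths are nonincreasing, so these rounds form an initial segment. Consequently,
$$\omega_{t-1}(x)\le\max\{2g(x),\varepsilon_i\}\quad\text{for all }x\in\mathcal X\text{ and }n_i<t\le n.\tag{11}$$

*Step 2: good rounds.* Call a round $t\le n$ *$i$-good* if $t>n_i$, $w_t\in\Theta_{t,i}$ and $\omega_{t-1}(X_t)\le\varepsilon_i$. By concentration and (10), at most $2n_i$ rounds are not $i$-good. In an $i$-good round, (11) gives $\omega_{t-1}(x^*)\le\varepsilon_i$, so
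$$g(X_t)\le(X_t-x^*)^\top w_t\le2\gamma_i\varepsilon_i.\tag{12}$$

*Step 3: proof of (a).* Let $n=T$. We may assume $T\ge H$, since otherwise $R(T)\le\beta T\le\beta\sqrt{HT}$. Let $\mathcal G$ be the set of $k$-good rounds. Assign every other round to the first $i>k$ for which it is $i$-good. Such an $i$ exists because $n_i\to0$. By (12) and $2^{k/2}\ge NH$,
$$\sum_{t\notin\mathcal G}g(X_t)\le\sum_{i>k}4n_{i-1}\gamma_i\varepsilon_i\lesssim NH^{3/2}\sqrt T\sum_{i>k}i^{5/2}2^{-i}\lesssim\sqrt{HT}.\tag{13}$$

If $\mathcal G$ is empty, we are done. Otherwise let $s=\min\mathcal G$. By (11) and (12), every $t\in\mathcal G$ satisfies $\omega_{s-1}(X_t)\le4\gamma_k\varepsilon_k$. Apply Lemma 4 to the subsequence $(X_t)_{t\in\mathcal G}$ with $A_0=V_{s-1}$. Omitting the other rounds only increases the widths, so by (1),
$$\sum_{t\in\mathcal G}\omega_{t-1}(X_t)^2\le2d\log(1+16\gamma_k^24^k)\lesssim H.$$
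The Cauchy–Schwarz inequality and $T\varepsilon_0=\sqrt T$ then yield
$$\sum_{t\in\mathcal G}\bar\omega_{t-1}(X_t)\lesssim\sqrt{HT}.\tag{14}$$

Define the $\mathcal F_{t-1}$-measurable variable $b_t=\min\{1,-\inf_{w\in\Theta_{t,k}}F(w)\}$. It lies in $[0,1]$ because $0\in\Theta_{t,k}$. Since $g(X_t)=X_t^\top w_t-F(w_t)$ and $g\le1$,
$$g(X_t)\le\gamma_k\bar\omega_{t-1}(X_t)+b_t\quad\text{for }t\in\mathcal G.\tag{15}$$
For $t>n_k$, the inequality $F(w)\ge x^{*\top}w$ and (11) give $b_t\le\gamma_k\bar\omega_{t-1}(x^*)\le\gamma_k\varepsilon_k$.

Let $\zeta_t'=b_t\mathbf 1\{t>n_k,\ F(w_t)\ge0\}$. If $t\in\mathcal G$ and $F(w_t)\ge0$, then every $w\in\Theta_{t,k}$ satisfies
$$-F(w)\le g(X_t)-X_t^\top w\le X_t^\top(w_t-w)\le2\gamma_k\bar\omega_{t-1}(X_t).$$
Using (14) and $n_k\varepsilon_k\lesssim\sqrt T$, we obtain
$$\sum_t\zeta_t'\lesssim\gamma_k\sqrt{HT}+n_k\gamma_k\varepsilon_k\lesssim\gamma_k\sqrt{HT}.$$

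For each $t>n_k$ there are two cases.

- If $\omega_{t-1}(x^*)\le\varepsilon_0$, then $b_t\le\gamma_k/\sqrt T$.
- Otherwise the scale of $x^*$ lies in $[k]$. Optimism and $k\lesssim H$ give $\mathbb E[\zeta_t'\mid\mathcal F_{t-1}]\ge p(1+k)^{-1/H}b_t\gtrsim b_t$.

Lemma 5 with $\delta'=\delta$ therefore yields
$$\sum_{t>n_k}b_t\lesssim\gamma_k\sqrt{HT}+\log(1/\delta)\lesssim\gamma_k\sqrt{HT}.$$
Together with (13)–(15) and $R(T)=\beta\sum_tg(X_t)$, this proves (a).

*Step 4: proof of (b).* Put $P=NH$. Here $I\le N$, so $n_i\lesssim P^3/\varepsilon_i^2$ and $\gamma_i^2\lesssim P$ for $0\le i\le I$. Choose $h\in\{0,\dots,I\}$ with $1\le n\varepsilon_h^2\le4$.

Let $i$ be the least index in $\{0,\dots,I\}$ with $n_i<n$. Then $i=0$ or $n\le n_{i-1}$, and in either case $\varepsilon_i\lesssim P^{3/2}/\sqrt n$. If there is no such index, then $1\lesssim P^{3/2}/\sqrt n$. Using (11) in the first situation and $\omega_n\le1$ in the second, we get
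$$\omega_n(x)\lesssim P^{3/2}(g(x)+\varepsilon_h)\quad\text{for all }x\in\mathcal X.$$
Since $|x^\top u|\le\omega_n(x)\|u\|_{V_n}$ and $V_n\succeq\lambda I_d$, it follows that $\|u\|_{(h)}\lesssim P^{3/2}\|u\|_{V_n}$.

For the other direction, assign each round to the least $i\in\{0,\dots,I\}$ for which it is $i$-good. At most $2n_I$ rounds are left unassigned. By (12),
$$\sum_{t\le n}g(X_t)^2\le4\gamma_0^2+\sum_{i=1}^I8n_{i-1}\gamma_i^2\varepsilon_i^2+2n_I\lesssim P^5.$$
Therefore
$$\|u\|_{V_n}^2\le\|u\|_{(h)}^2\Big(1+\sum_{t\le n}(g(X_t)+\varepsilon_h)^2\Big)\lesssim P^5\|u\|_{(h)}^2.\qquad∎$$

## B Proof of Lemma 1

Put $\epsilon=2^{-r}$.

*Case $N<K$.* Let $Q=(NH)^4$. At a regular time, $u_t(x)$ lies in the ball of radius $Q$ of a norm $\|\cdot\|_{(h)}$ satisfying (4). By the volume bound, that ball has an $\epsilon/Q$-net in the same norm with at most $(3Q^2/\epsilon)^d$ points. By (4), the nearest net point is within $\epsilon$ of $u_t(x)$ in $\|\cdot\|_{V_t}$. Take the union of these nets over the $I+1\le N+1$ values of $h$. The size bound follows from (1).

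*Case $N=K$.* We use a maximum-volume basis, as in [5], and group weights of comparable magnitude, in the spirit of layered least squares [14]. Fix $x$ and $i$. Taking the union over $x$ at the end adds only $\log K$ to the logarithm of the size.

Let $\kappa=K+d$, and let $y_1,\dots,y_\kappa$ list the arms and the standard basis vectors. Then $V_t=\sum_{l=1}^\kappa c_l^2y_ly_l^\top$ for some $c_l\ge0$. Also set $y_0=x$ and $c_0=1/\omega_t(x)$.

Choose a $d$-element set $B\subset[\kappa]$ that maximizes $|\det\Lambda|$, where $\Lambda$ has columns $(c_jy_j)_{j\in B}$. Write $B^c=[\kappa]\setminus B$. For $l\in\{0\}\cup B^c$, define $f_l$ by $c_ly_l=\Lambda f_l$. Cramer's rule and maximality give $|f_{l,j}|\le1$ for $l\in B^c$. Thus
$$V_t=\Lambda A\Lambda^\top,\qquad A=I_d+\sum_{l\in B^c}f_lf_l^\top,\qquad I_d\preceq A\preceq\kappa^2I_d.$$
Let $u=u_t(x)$ and $z=\Lambda^\top u$, so that $z_j=c_jy_j^\top u$. We have $Az=f_0$ and $z^\top Az=1$. Hence $\|z\|_2\le1$ and $\|f_0\|_2\le\kappa$.

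Set $\rho=\epsilon/(4\kappa^3)$. Form a bipartite graph by joining $l\in\{0\}\cup B^c$ to $j\in B$ when $|f_{l,j}|\ge\rho$. Let $B_0$ be the set of vertices of $B$ in the component of $0$.

*The coordinates outside $B_0$ are small.* Let $j\in B\setminus B_0$ and $j'\in B_0$. Then $|f_{0,j}|<\rho$. Moreover, no vertex is adjacent to both $j$ and $j'$, so $|A_{jj'}|\le K\rho$. Let $z'$ agree with $z$ on $B\setminus B_0$ and vanish on $B_0$. Then
$$\|z'\|_2^2\le z'^\top Az'=z'^\top f_0-z'^\top A(z-z')\le(\sqrt d+dK)\rho\|z'\|_2.$$
Hence $\|z'\|_2\le\kappa^2\rho=\epsilon/(4\kappa)$.

*The weights in $B_0$ have few possible magnitudes.* For $c_l>0$, let $e_l=\lfloor\log_2c_l\rfloor$. Since $x$ has scale $i$, there are at most two possibilities for $e_0$. We have $f_{l,j}=\alpha_{l,j}c_l/c_j$, where the coefficients in $y_l=\sum_{j\in B}\alpha_{l,j}y_j$ do not depend on the weights once $B$ is given. Along an edge, $\rho\le|f_{l,j}|\le\kappa$. Given $(B,l,j)$, the integer $e_l-e_j$ therefore has $\mathcal O(\log(\kappa/\epsilon))$ possible values.

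The graph contains a tree with at most $2d$ edges that connects $0$ to all of $B_0$. Indeed, as the tree is grown, some remaining vertex of $B_0$ is always within distance two of it. The tree, the value $e_0$ and the differences along its edges determine $(e_j)_{j\in B_0}$. Hence $(B,B_0,(e_j)_{j\in B_0})$ ranges over a deterministic set of size at most $(\kappa/\epsilon)^{Cd}$.

*Rounding.* For $j\in B_0$, we have $|2^{e_j}y_j^\top u|\le|z_j|\le1$. Round $2^{e_j}y_j^\top u$ to the nearest multiple $a_j$ of $\epsilon/(2\kappa^2)$. Define $u'$ by
$$y_j^\top u'=2^{-e_j}a_j\quad(j\in B_0),\qquad y_j^\top u'=0\quad(j\in B\setminus B_0).$$
The vector $u'$ ranges over a deterministic set of size at most $(\kappa/\epsilon)^{Cd}$. Since $c_j\le2^{e_j+1}$,
$$\|u-u'\|_{V_t}\le\kappa\|\Lambda^\top(u-u')\|_2\le\kappa\Big(\frac{\epsilon}{4\kappa}+\frac{\sqrt d\,\epsilon}{2\kappa^2}\Big)\le\epsilon.$$
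Finally, $\kappa\le2K$ gives $d\log(\kappa/\epsilon)\lesssim H+dr$. ∎

## C Proof of Lemma 2

If $s=0$, then $M_t=0$ almost surely, so assume $s>0$. Fix $v\in\mathbb R^d$ and $b,y>0$. Apply Ville's inequality to the supermartingales for the vectors $\pm v\sqrt{2y}/(sb)$. This gives
$$\mathbb P\big(\exists t:\ \|v\|_{V_t}\le b,\ |v^\top M_t|>sb\sqrt{2y}\big)\le2e^{-y}.$$
Use this bound for all $i\in\mathbb Z$, $r\ge1$ and $v\in U_{i,r}-U_{i,r-1}$, with
$$b=3\cdot2^{-r},\qquad y=y_{i,r}=C\big(rH+z+\log(1+|i|)\big).$$
By Lemma 1 and $d\lesssim H$, the failure probabilities sum to at most $e^{-z}$ when $C$ is large.

At a regular time, $\|u_t^r(x)-u_t^{r-1}(x)\|_{V_t}\le3\cdot2^{-r}$ and $u_t^r(x)\to u_t(x)$. Telescoping yields
$$|(u_t(x)-u_t^r(x))^\top M_t|\le\sum_{r'>r}3s\,2^{-r'}\sqrt{2y_{i,r'}}\lesssim s\,2^{-r/2}\sqrt{H+z+\log(1+|i|)}.\qquad∎$$

## D Proof of Lemma 3

Let $\alpha=(1+\epsilon)^2$. We may assume $\|v\|_{V_0}^2\le\alpha$, since otherwise no time qualifies. Let $\tau$ be the first time at which the assertion fails, with $\tau=\infty$ if there is none. Define
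$$D_t=v^\top X_t\,\mathbf 1\{t\le\tau,\ \|v\|_{V_t}^2\le\alpha\},\qquad A=\lambda\|v\|_2^2+\sum_{t=1}^TD_t^2\le\alpha.$$
Each $D_t$ is determined before $Z_t^1,\dots,Z_t^m$ are drawn. With additional independent standard Gaussians $G^j$, put
$$\Xi^j=\frac1\beta\Big(v^\top W^j+\sum_{t=1}^TD_tZ_t^j\Big)+\sqrt{\alpha-A}\;G^j.$$
The conditional variances add up to exactly $\alpha$. Integrating successively over $G,Z_T,\dots,Z_1,W$ gives $\mathbb E\exp(\mathrm i\,y^\top\Xi+\alpha\|y\|_2^2/2)=1$ for all $y\in\mathbb R^m$. Thus $\Xi\sim\mathcal N(0,\alpha I_m)$. Since $\alpha\ge1$, the Chernoff bound shows that
$$\mathbb P\big(\#\{j:\Xi^j\ge s+1\}<mq/2\big)\le e^{-mq/8}.\tag{16}$$

On $\{\tau\le T\}$ we have $\Xi^j=v^\top\xi_\tau^j+\sqrt{\alpha-A}\,G^j$, and $\alpha-A\le4\epsilon\le1/(2\log2m)$. Given $\mathcal F_T$, all $m$ added terms are at most one with probability at least $1/2$. When this happens, the event in (16) occurs. Hence $\mathbb P(\tau\le T)\le2e^{-mq/8}$. ∎

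## E Proof of Theorem 2

Write $h=\log(e+m/\ell)\ge1$. Throughout, $c$ is the small constant of the theorem and $T$ is large.

**Proof of (a).** Take $\mathcal X=\{0,1\}$ and $\theta^*=T^{-1/4}$. Playing arm $0$ changes no model. We may therefore draw the relevant noise and perturbations in advance, indexed by the number of pulls of arm $1$. After $n$ such pulls,
$$(\lambda+n)\theta^j=n\theta^*+\Psi^j(n),\qquad\Psi^j(n)=W^j+\sum_{s\le n}(\eta_s+Z_s^j).$$
Suppose that
$$\max_j\Psi^j(n)<-\sqrt n\quad\text{for some }n\le\sqrt T.\tag{17}$$
Since $n\theta^*\le\sqrt n$, all models are negative after $n$ pulls, and arm $1$ is never pulled again. Then $R(T)\ge(T-\sqrt T)T^{-1/4}\ge T^{3/4}/2$. We show that (17) has probability tending to one, uniformly over the allowed parameters.

Let $n_i=\lceil T^{1/4}\rceil\lceil\log T\rceil^{4i}$, and let $J$ be the largest index with $n_J\le\sqrt T$. Then $c'(\log T)/\ell\le J\le\log T$. For $i\in[J]$,
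$$\Psi^j(n_i)-\Psi^j(n_{i-1})=\sqrt{n_i-n_{i-1}}\,(G_i^0+\beta G_i^j),$$
where all the $G_i^j$ are independent standard Gaussians. The events
$$A_i=\Big\{\max_{j\in[m]}(G_i^0+\beta G_i^j)\le-3(1+\beta)\Big\}$$
are independent. Under either hypothesis, $\mathbb P(A_i)\ge c'e^{-\ell/2}$:

- If $m\le c\ell$, this follows from $\mathbb P(A_i)\ge\bar\Phi(3)^{m+1}$.
- If $\beta^2h\le c\ell$, put $s=\sqrt{2h+4}$. Then $\mathbb P(\max_{j\in[m]}G_i^j\le s)\ge e^{-2m\bar\Phi(s)}\ge e^{-\ell/4}$. Also $3+3\beta+\beta s\le3+6\sqrt{c\ell}$. Thus, independently, $G_i^0\le-(3+3\beta+\beta s)$ with probability at least $c'e^{-36c\ell}\ge c'e^{-\ell/4}$.

Since $Je^{-\ell/2}\to\infty$, some $A_i$ occurs with probability tending to one.

It remains to control $\Psi^j(n_{i-1})$. Under either hypothesis, $\beta\sqrt{\log2m}\le(1+\beta)\sqrt\ell$. For the first, use $\log2m\le m\le\ell$. For the second, use $\log2m\le h+\ell$. For $n\ge\lambda$, the Gaussian maximal inequality then gives
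$$\mathbb E\max_j|\Psi^j(n)|\le\sqrt n\big(1+2\beta\sqrt{\log2m}\big)\le3(1+\beta)\sqrt{\ell n}.$$
By Markov's inequality, except with probability $3\sqrt\ell/\log T$, we have $\max_j\Psi^j(n_{i-1})\le(1+\beta)\sqrt{n_i}$ for all $i\in[J]$. Since $\sqrt{n_i-n_{i-1}}\ge0.9\sqrt{n_i}$, the event $A_i$ then implies (17) with $n=n_i$.

**Proof of (b).** If $\beta^2h\le c\ell$, part (a) gives a stronger bound. Otherwise, take $\mathcal X=\{-1,1\}$ and $\theta^*=\min\{1,\sqrt{(1+\beta^2)/T}\}$. Each sign $X_s$ is chosen before $\eta_s$ and $Z_s^j$ are drawn, so
$$(\lambda+t)\theta_t^j\sim\mathcal N\big(t\theta^*,\ \lambda\beta^2+t(1+\beta^2)\big).$$
For $t\le T$ the mean is at most the standard deviation. Each round therefore plays arm $-1$ with probability at least $\bar\Phi(1)>0.158$. The fraction of such rounds lies in $[0,1]$, so it is at least $0.075$ with probability at least $0.08$. On that event,
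$$R(T)\ge0.15\,\theta^*T=0.15\min\big\{T,\sqrt{(1+\beta^2)T}\big\}.$$
The claim follows from $\beta^2>c\ell/h$. ∎

## F Proof of Corollary 1

As before, we may rescale $\delta$ by a constant. Lemmas 1 and 2 do not depend on how arms are selected, so (6) holds with $\tilde H=H$.

Given $\mathcal F_{t-1}$, write $\theta_t=\hat\theta_{t-1}+\beta V_{t-1}^{-1/2}G_t$ with $G_t\sim\mathcal N(0,I_d)$. If $t-1$ is regular and $x$ has scale $i\ge1$, then (6) gives
$$\mathbb P\big(x^\top w_t\ge\omega_{t-1}(x)\mid\mathcal F_{t-1}\big)\ge\bar\Phi(2+\nu_i)\ge c(1+i)^{-1/H}.$$
This is the optimism condition.

For concentration, use either the tail bound for $\|G_t\|_2$ or a union bound over the arms. With conditional probability at least $1-\delta8^{-i}$,
$$|x^\top V_{t-1}^{-1/2}G_t|\lesssim\sqrt{\min\{d,\log K\}+\log(1/\delta)+i}\;\omega_{t-1}(x)\quad\text{for all }x\in\mathcal X.$$
Markov's inequality, (6) and (7) give the concentration condition with
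$$\gamma_i=C\sqrt{\min\{d,\log K\}+\log(1/\delta)+i},$$
as long as all preceding times are regular.

The induction in the proof of Theorem 1 now shows that the conditions hold up to time $T$. Since $k\lesssim\log(NH)\lesssim\min\{H,\log(K/\delta)\}$, we have $\gamma_k^2\lesssim\min\{H,\log(K/\delta)\}$. Theorem 3(a) completes the proof. ∎
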